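# The Sandwiching Degree of Polynomial Threshold Functions in Gaussian Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing low-order moments is a standard way of arguing that two distributions are hard to tell apart, but it does not directly control a test that compares a polynomial with a threshold. We show that under the Gaussian measure it does, with only a polynomial loss in degree. Every polynomial threshold function of degree $d$ on $\mathbb R^n$ lies between two polynomials of degree $O(d^4\varepsilon^{-3}\log(d/\varepsilon))$ whose means differ by at most $\varepsilon$. Earlier dimension-free bounds grew at least exponentially in $d$. Consequently, every low-degree lower bound with a Gaussian null implies a lower bound against polynomial threshold tests, with no added noise, symmetry assumption or loss of signal strength. After slight noise is added, the conclusion extends to arbitrary tests based on the value of a polynomial. We also obtain a testable learning algorithm for polynomial threshold functions that runs in time $n^{\mathrm{poly}(d/\varepsilon)}$.

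## 1 Introduction

Many procedures in statistics and machine learning evaluate a polynomial of the data and compare the result with a threshold. Examples include polynomial kernel classifiers, moment tests, and spectral tests based on traces of matrix powers. A rule $f=\mathbf 1\{p\ge0\}$ with $\deg p\le d$ is called a *polynomial threshold function* (PTF) of degree $d$.

This paper concerns the number of moments needed to determine the behavior of such rules. Suppose that a distribution $P$ on $\mathbb R^n$ shares its moments up to order $k$ with the standard Gaussian measure $\gamma$. We ask whether $k=\mathrm{poly}(d/\varepsilon)$ forces $|E_Pf-E_\gamma f|\le\varepsilon$ for every PTF of degree $d$.

The question was studied for halfspaces by Diakonikolas, Gopalan, Jaiswal, Servedio and Viola (2010) and for quadratics by Diakonikolas, Kane and Nelson (2010). For general degree, Kane (2011a) obtained $k=O_d(\varepsilon^{-2^{O(d)}})$. The decomposition theory of Kane (2017) gives a better dependence on $\varepsilon$ in problems of this kind, but with constants that grow very rapidly in $d$. Klivans, Stavropoulos and Vasilyan (2026) treat concepts of low intrinsic dimension. Pseudorandom generators with polynomial dependence on $d$ are known (Kelley and Meka 2022; see also O'Donnell, Servedio and Tan 2020), but they average many independent moment-matching vectors. To our knowledge, no dimension-free bound subexponential in $d$ was known for a single such vector.

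An approximate form of the question is a basic open problem about the low-degree method (Hopkins 2018; Kunisky, Wein and Bandeira 2019). That method takes closeness of low-order moments as evidence that a testing problem is computationally hard. Wein (2025) asks whether thresholding a polynomial can be ruled out as well. Diakonikolas, Kane, Liu and Pittas (2025) did so for non-Gaussian component analysis, and listed sparse principal component analysis among the remaining cases. Wan et al. (2026) continue that analysis. They also report recent work, which we have not seen, that passes from low-degree bounds to PTF bounds in additive noise models. Hsieh et al. (2026) ask whether a vanishing low-degree advantage makes the value of every low-degree polynomial uninformative once noise is added. In Gaussian space they prove this for symmetric polynomials and for counts of a fixed subgraph.

We answer these questions for the Gaussian measure. Moments of order $O(d^4\varepsilon^{-3}\log(d/\varepsilon))$ suffice, while order $d^2/\varepsilon^2$ is necessary. For an arbitrary alternative, a bounded low-degree advantage at degree $k\to\infty$ rules out consistent PTF tests of degree $O(k^{1/6})$. Since the alternative is left unchanged, sharp thresholds are preserved. The question of Hsieh et al. has a positive answer for every single polynomial of degree at most $k^c$, where $c>0$ is an absolute constant. Finally, PTFs can be testably learned in time $n^{\tilde O(d^4/\varepsilon^3)}$, whereas the exponent obtained by Slot, Tiegel and Wiedmer (2024) is doubly exponential in $d$.

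Why should polynomial degree be enough? Typical values of $|p|$ can differ by a factor exponential in $d$, which obstructs composing $p$ with a univariate approximation of the step function. We instead multiply $p$ by a square. For any polynomial $g$,
$$(1+pg^2)^2\ \ge\ \mathbf 1\{p\ge0\},$$
and the two sides are close if $g$ is close to $|p|^{-1/2}\mathbf 1\{p<0\}$. Slight Gaussian smoothing barely changes this target in relative terms. The smoothed target has polynomial approximations with exponentially small error, so the exponential range of $p$ enters the degree only through its logarithm. Multiplying a one-sided certificate by a very accurate approximation and then squaring is an idea from the work of Bazzi (2009), Razborov (2009) and Braverman (2010) on Boolean circuits.

Section 2 collects the background. Section 3 constructs the approximating polynomials, first for one threshold function and then for several. Section 4 applies them to testing and learning, and Section 5 discusses what remains open.

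## 2 Preliminaries

We describe Gaussian smoothing in Section 2.1 and the two notions that the paper connects in Section 2.2. Throughout, $\|\cdot\|_r$ is the norm of $L^r(\gamma)$, and $|\cdot|$ is the Euclidean norm of a vector or tensor. Positive constants $C,c$ may change between occurrences. Unless stated otherwise, they depend only on the fixed exponents $r$ and $s$.

### 2.1 Gaussian Smoothing

Let $0<\sigma\le1/2$ and $\rho=\sqrt{1-\sigma^2}$. Draw $X\sim\gamma$ and, given $X$, draw $Y$ and $Y'$ independently from $N(\rho X,\sigma^2I)$. The pair $(X,Y)$ is exchangeable, so $X=\rho Y+\sigma Z$ with $Z\sim\gamma$ independent of $Y$. The smoothing operator is
$$Tu(x)=E[u(Y)\mid X=x].$$
If $u=\sum_m u_m$ is the Hermite expansion of $u$, grouped by degree, put $T_zu=\sum_m z^mu_m$ for complex $|z|<1$. Then $T=T_\rho$.

The Hermite tensors are defined by the generating function
$$\exp\big(\langle a,z\rangle-|a|^2/2\big)=\sum_{j\ge0}\langle a^{\otimes j},H_j(z)\rangle/j!.$$
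It shows that every polynomial satisfies $v=\sum_j\langle E_\gamma\nabla^jv,H_j\rangle/j!$. Apply this to $z\mapsto p(\rho y+\sigma z)$. With $q=Tp$ and $\tau=\sigma/\rho\le2\sigma$, we obtain
$$p(\rho y+\sigma Z)=q(y)+\sum_{j\ge1}\frac{\tau^j}{j!}\langle\nabla^jq(y),H_j(Z)\rangle. \tag{1}$$
The terms are orthogonal, and the $j$th has $L^2$ norm $\tau^j|\nabla^jq(y)|/\sqrt{j!}$.

We use three published inequalities, all independent of the dimension. Here $v$ is a nonzero polynomial of degree at most $D$.

* **(F1)** For $r\ge2$, $\|v\|_r\le(r-1)^{D/2}\|v\|_2$ (Nelson 1973). By Hölder's inequality, this gives $\|v\|_2\le3^D\|v\|_1$.
* **(F2)** For $t>0$, $\gamma(|v|\le t^D\|v\|_2)\le CDt$ (Carbery and Wright 2001).
* **(F3)** For $r\ge4$, $T_z$ is a contraction on complex $L^r(\gamma)$ whenever $(r-2)|1-z^2|\le r(1-|z|^2)$ (Weissler 1979; Epperson 1989).

The condition in (F3) is equivalent to
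$$\Big|\arg\frac{1+z}{1-z}\Big|\le\frac{\pi}{\beta(r)},\qquad\text{where}\quad\beta(r)=\frac{\pi}{\arccos(1-2/r)}.$$
Note that $\beta(4)=3$ and $\beta(8)<4.35$.

### 2.2 Low-Degree Advantage and Sandwiching

Let $h_\alpha$ denote the orthonormal Hermite polynomials. The degree-$k$ *advantage* $\chi_k(P)$ of a distribution $P$ is defined by the Rayleigh quotient
$$\chi_k(P)^2=\sup_{1\le\deg v\le k}\frac{(E_Pv-E_\gamma v)^2}{\operatorname{Var}_\gamma v}=\sum_{1\le|\alpha|\le k}(E_Ph_\alpha)^2. \tag{2}$$
We set it to infinity if these moments do not exist. A *low-degree lower bound* states that $\chi_k(P)$ stays bounded, or tends to zero, along a sequence of testing problems.

An $(\varepsilon,s)$-*sandwich* of $f$ is a pair of polynomials $L,U$ such that
$$L\le f\le U\ \text{ on all of }\mathbb R^n,\qquad E_\gamma(U-L)^a\le\varepsilon\ \text{ for }1\le a\le s.$$
Its degree is the larger of the two degrees. The inequalities must hold at every point, because $P$ may be singular with respect to $\gamma$.

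## 3 Sandwiching with Gaussian Smoothing

Section 3.1 shows that a polynomial is nearly constant, in relative terms, around a typical point. Section 3.2 approximates smoothed functions by polynomials. We combine the two for one threshold function in Section 3.3 and for several in Section 3.4.

### 3.1 Local Behavior of Polynomials

We compare successive derivatives, following Kane (2011b), O'Donnell, Servedio and Tan (2020) and Kelley and Meka (2022). Kolmogorov's argument for the weak-type inequality and a weighted sum over the derivatives give a bound linear in $d$.

#### 3.1.1 One-Dimensional Setting

Let $h\not\equiv0$ be a real trigonometric polynomial of degree at most $d$. Factor $e^{id\theta}h(\theta)$ as a polynomial in $e^{i\theta}$, and use $|e^{i\theta}-b|=|1-\bar be^{i\theta}|$ for the roots inside the unit disc. This gives
$$|h(\theta)|=A\prod_{l=1}^m|1-a_le^{i\theta}|,\qquad A>0,\quad m\le2d,\quad|a_l|\le1.$$
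Logarithmic differentiation yields $h'/h=\operatorname{Im}F(e^{i\theta})$, where $F(w)=\sum_l(1-a_lw)^{-1}$ has nonnegative real part in the disc.

For $\lambda>0$, the function $F/(F+\lambda)$ is bounded and holomorphic. Its real part is nonnegative, and is at least $1/2$ where $|F|\ge\lambda$. Its mean on the circle equals its value $m/(m+\lambda)$ at the origin. For a uniform angle $\Theta$, therefore,
$$\Pr\big(|h'(\Theta)|\ge\lambda|h(\Theta)|\big)\le4d/\lambda. \tag{3}$$

#### 3.1.2 Multi-Dimensional Setting

Let $v\ne0$ be a real polynomial of degree at most $d$, and let $Y,Z\sim\gamma$ be independent. Apply (3) to $h(\theta)=v(Y\cos\theta+Z\sin\theta)$. Rotations preserve the law of $(Y,Z)$, so
$$\Pr\big(|\langle\nabla v(Y),Z\rangle|\ge\lambda|v(Y)|\big)\le4d/\lambda.$$

Next let $\Phi\ne0$ be a vector-valued polynomial of degree at most $d$. Take $v=\langle W,\Phi\rangle$ for an independent standard Gaussian vector $W$. Given $Y=y$, the variable $\langle\nabla v(y),Z\rangle$ has second moment $|\nabla\Phi(y)|^2$ and fourth moment at most $9|\nabla\Phi(y)|^4$. By the Paley–Zygmund inequality, its absolute value is at least $|\nabla\Phi(y)|/2$ with probability at least $1/16$. Also, $|v(y)|>3|\Phi(y)|$ has probability less than $1/32$. Applying the preceding bound with $\lambda/6$ gives
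$$\gamma\big(|\nabla\Phi|\ge\lambda|\Phi|\big)\le768\,d/\lambda. \tag{4}$$

Finally, let $q\ne0$ be a scalar or vector-valued polynomial of degree at most $d$. Put $Q_j=|\nabla^jq|/|\nabla^{j-1}q|$ for $1\le j\le\deg q$. Integrating (4) gives $E_\gamma\log_+(Q_j/t)\le768d/t$. Hence
$$S=\sum_j\frac1j\log_+\frac{Q_j}{\lambda\sqrt j}\qquad\text{satisfies}\qquad E_\gamma S\le\frac{Cd}{\lambda}\sum_jj^{-3/2}\le\frac{Cd}\lambda.$$
Where $S\le1$, we have $\sum_{l\le j}\log\big(Q_l/(\lambda\sqrt l)\big)\le j$ for every $j$. Equivalently, $|\nabla^jq|\le(e\lambda)^j\sqrt{j!}\,|q|$. Markov's inequality thus bounds the tail of
$$\kappa_q(y)=\max_{j\ge1}\left(\frac{|\nabla^jq(y)|}{\sqrt{j!}\,|q(y)|}\right)^{1/j},$$
which we set to infinity on the null set $\{q=0\}$.

When $q=Tp$, (F1) bounds the $L^r$ norm of the $j$th term of (1) by $(2\sqrt r\,\sigma\kappa_q(y))^j|q(y)|$. Summing this geometric series completes the proof of the following lemma.

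**Lemma 3.1.**

*(i) If $q\neq0$ is a scalar or vector-valued polynomial of degree at most $d$, then $\gamma(\kappa_q>\lambda)\le Cd/\lambda$ for all $\lambda>0$.*

*(ii) Let $p\ne0$ be a real polynomial, $q=Tp$, $r\ge2$ and $\delta(y)=4\sqrt r\,\sigma\kappa_q(y)$. Whenever $\delta(y)\le1$,*
$$E\left[\Big|\frac{p(X)}{q(Y)}-1\Big|^r\ \Big|\ Y=y\right]^{1/r}\le\delta(y).$$

### 3.2 Polynomial Representation of Smoothed Functions

Truncating a Hermite expansion turns a Gaussian kernel into polynomial features, as in the discriminant analysis of Kim, Lee and Liang (2020). For $Tu$, plain truncation is accurate in $L^2$, but we need accuracy in $L^r$ with $r\ge4$. We therefore change variables conformally before truncating. This technique appears in the study of tail spaces by Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020).

Fix $r\ge4$ and a bounded real function $u$. Put $\ell=\log(2/\sigma)$, $r'=r+1/\ell$ and $\beta'=\beta(r')$. Define $\psi$ on the unit disc by
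$$\frac{1+\psi(w)}{1-\psi(w)}=\left(\frac{1+w}{1-w}\right)^{2/\beta'}.$$
This function is holomorphic, has real Taylor coefficients and vanishes at zero. It maps the disc into the region of (F3) for the exponent $r'$.

Expand the $L^2$-valued holomorphic function
$$T_{\psi(w)}u=\sum_m\psi(w)^mu_m=\sum_jw^jc_j.$$
Since $\psi(0)=0$, the coefficient $c_j$ is a real linear combination of $u_0,\dots,u_j$. It is therefore a polynomial of degree at most $j$. By (F3), $\|T_{\psi(w)}u\|_{r'}\le\|u\|_\infty$ throughout the disc. Pairing with bounded test functions and applying Cauchy's estimate gives $\|c_j\|_{r'}\le\|u\|_\infty$.

The point $w_0\in(0,1)$ with $\psi(w_0)=\rho$ satisfies
$$1-w_0\ge\left(\frac{1-\rho}{1+\rho}\right)^{\beta'/2}\ge(\sigma/2)^{\beta'}=:\omega.$$
Thus $g=\sum_{j\le k}w_0^jc_j$ has degree at most $k$, and
$$\|Tu-g\|_{r'}\le\omega^{-1}e^{-k\omega}\|u\|_\infty.$$
Moreover, $\omega\ge c\sigma^{\beta(r)}$, because $\beta'\le\beta(r)+C/\ell$.

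The slack between $r$ and $r'$ lets us insert a polynomial weight. Let $\deg v\le D$ and $a=rr'\ell$, so that $1/r=1/a+1/r'$. Hölder's inequality and (F1) give
$$\big\||v|^{1/2}(Tu-g)\big\|_r\le a^{D/4}\omega^{-1}e^{-k\omega}\|v\|_2^{1/2}\|u\|_\infty.$$
Here $a^{D/4}\omega^{-1}\le e^{CD\ell}$. For $\Lambda\ge D\ell$, taking $k=\lceil C\Lambda/\omega\rceil$ proves the next statement.

**Lemma 3.2.** *Let $r\ge4$, $D\ge1$ and $\Lambda\ge D\log(2/\sigma)$. For every bounded real $u$ there is a real polynomial $g$ of degree at most $C\sigma^{-\beta(r)}\Lambda$ such that*
$$\big\||v|^{1/2}(Tu-g)\big\|_r\le e^{-\Lambda}\|v\|_2^{1/2}\|u\|_\infty$$
*for all polynomials $v$ of degree at most $D$.*

### 3.3 A Single Threshold Function

Fix $s\ge1$ and put $r=4s$. Let $f=\mathbf 1\{p\ge0\}$ with $\deg p\le d$. We may assume $p\ne0$. Set $\sigma=c_0\varepsilon/d$ for a small constant $c_0$, and scale $p$ so that $q=Tp$ has $\|q\|_2=1$. Then $\|p\|_2\le\rho^{-d}\le2$.

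With $\delta$ as in Lemma 3.1, define
$$G=\{|q|\ge\sigma^d,\ \delta\le1\},\qquad u=|q|^{-1/2}\,\mathbf 1_{G\cap\{q<0\}}.$$
In particular, $\|u\|_\infty\le\sigma^{-d/2}$. We first show that $|p|^{1/2}Tu$ is close to $\mathbf 1\{p<0\}$. Their difference at $X$ is $E[\xi\mid X]$, where
$$\xi=|p(X)|^{1/2}u(Y)-\mathbf 1\{p(X)<0\}.$$

If $Y\notin G$, then $|\xi|\le1$. If $Y\in G$, put $R=p(X)/q(Y)$. There are three cases:

* If $q(Y)<0$ and $R>0$, then $\xi=\sqrt R-1$.
* If $q(Y)<0$ and $R\le0$, then $\xi=\sqrt{|R|}$.
* If $q(Y)>0$, then $|\xi|=\mathbf 1\{R<0\}$.

In each case $|\xi|\le|R-1|$. For $2\le a\le r$, Lemma 3.1 and (F2) therefore give
$$E|\xi|^a\le\gamma(|q|<\sigma^d)+E_\gamma\min(1,\delta)^2\le Cd\sigma+\int_0^12t\,\frac{Cd\sigma}{t}\,dt\le Cd\sigma. \tag{5}$$

Apply Lemma 3.2 to $u$ with $D=d$ and $\Lambda=2d\log(2/\sigma)$. It provides a polynomial $g$ of degree at most $Cd\sigma^{-\beta(r)}\log(2/\sigma)$ with
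$$\big\||p|^{1/2}(Tu-g)\big\|_r\le(\sigma/2)^{2d}\sqrt2\,\sigma^{-d/2}\le\sigma.$$
Put $\zeta=|p|^{1/2}g-\mathbf 1\{p<0\}$. By (5) and Jensen's inequality,
$$E_\gamma|\zeta|^a\le Cd\sigma\qquad(2\le a\le4s).$$

Now define
$$U=(1+pg^2)^2.$$
Where $p\ge0$, we have $U=(1+\zeta^2)^2$. Where $p<0$, we have $U=(2\zeta+\zeta^2)^2$. At every point, then,
$$0\le U-f\le8\zeta^2+2\zeta^4.$$
It follows that $E_\gamma(U-f)^a\le Cc_0\varepsilon$ for $1\le a\le s$.

The same construction for $-p$ gives $U'\ge\mathbf 1\{p\le0\}$. The polynomial $L=1-U'$ lies below $f$ everywhere. It satisfies the same error bounds, because $\gamma(p=0)=0$. Choosing $c_0$ small enough, we arrive at the main result.

**Theorem 3.3.** *Let $s\ge1$, $d\ge1$ and $0<\varepsilon\le1/2$.*

*(i) Every PTF of degree $d$ on $\mathbb R^n$ has an $(\varepsilon,s)$-sandwich of degree at most*
$$C_s\,d\,(d/\varepsilon)^{\beta(4s)}\log(d/\varepsilon).$$

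*(ii) In particular, if $P$ has the same moments as $\gamma$ up to order $Cd^4\varepsilon^{-3}\log(d/\varepsilon)$, then $|E_Pf-E_\gamma f|\le\varepsilon$ for every PTF $f$ of degree $d$.*

Part (ii) is the case $s=1$, since both expectations lie between $E_\gamma L$ and $E_\gamma U$.

A polynomial dependence is necessary. The Gauss–Hermite quadrature measure with $N$ atoms matches $2N-1$ moments. Its atoms are at least $c/\sqrt N$ apart, and by Chebyshev's inequality those in $[-2,2]$ carry mass at least $3/4$. For $d\ge2$, its $\min(N,\lfloor d/2\rfloor)$ heaviest atoms $x_i$ thus carry mass at least $c\min(1,d/\sqrt N)$. The PTF defined by $-\prod_i(x-x_i)^2$ accepts exactly these atoms. For small $\varepsilon$, part (ii) therefore requires order at least $cd^2/\varepsilon^2$.

### 3.4 Several Threshold Functions

To treat several polynomials together, we replace the single square by a sum of squares, with one for each cell of a partition.

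#### 3.4.1 Stable Partitions

Let $J:\mathbb R^n\to\{0,1,\dots,M\}$ be a measurable labeling, where the label $0$ marks discarded points. Let $\Delta_1,\dots,\Delta_M$ be nonnegative polynomials of degree at most $D$. One may think of $\Delta_j$ as a squared distance to cell $j$. Suppose that for some $\eta\in(0,1)$,
$$\Pr(J(Y)=0)\le\eta,\qquad\Pr(J(Y)\ne J(Y'))\le\eta,\qquad E\big[\Delta_{J(Y)}(X)^{2s};\,J(Y)\ne0\big]\le\eta. \tag{6}$$
Suppose also that $\Lambda\ge D\log(2/\sigma)$ and
$$\max\big\{M,\ 1/\eta,\ \max_j\|\Delta_j\|_2\big\}\le e^\Lambda. \tag{7}$$

Fix $\mathcal J\subset\{1,\dots,M\}$. Put $a_j=T\mathbf 1\{J=j\}$, and consider
$$V_0=1-\sum_{j\in\mathcal J}(1-\Delta_j)a_j^2.$$
The difference $V_0(X)-\mathbf 1\{J(Y)\notin\mathcal J\}$ equals
$$\Big(\mathbf 1\{J(Y)\in\mathcal J\}-\sum_{\mathcal J}a_j(X)\Big)+\sum_{\mathcal J}(a_j-a_j^2)(X)+\sum_{\mathcal J}(\Delta_ja_j^2)(X).$$
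The first term is the conditional mean of $\mathbf 1\{J(Y)\in\mathcal J\}-\mathbf 1\{J(Y')\in\mathcal J\}$ given $(X,Y)$. The second lies between zero and $\Pr(J(Y)\ne J(Y')\mid X)$. The third lies between zero and $E[\Delta_{J(Y)}(X);J(Y)\ne0\mid X]$. By (6) and Jensen's inequality, each has $2s$-th absolute moment at most $\eta$.

Apply Lemma 3.2 to $\mathbf 1\{J=j\}$, with $r=4s$ and a large multiple $C_1\Lambda$ in place of $\Lambda$. Call the resulting polynomial $g_j$, and set
$$V=1-\sum_{j\in\mathcal J}(1-\Delta_j)g_j^2.$$
With $v_j=1-\Delta_j$ and $\zeta_j=|v_j|^{1/2}(g_j-a_j)$, we have
$$\|v_j(g_j^2-a_j^2)\|_{2s}\le\|\zeta_j\|_{4s}^2+2\|v_j\|_{2s}^{1/2}\|\zeta_j\|_{4s}\le e^{(C-C_1)\Lambda}\le\eta/M$$
by (F1) and (7). Hence $\|V-V_0\|_{2s}\le\eta$, which establishes the following.

**Lemma 3.4.** *Under (6) and (7), for each $\mathcal J$ there is a polynomial $V$ of degree at most $C\sigma^{-\beta(4s)}\Lambda$ such that*

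*(i) $V(x)\ge1$ whenever $\Delta_j(x)\ge1$ for all $j\in\mathcal J$;*

*(ii) $E\,|V(X)-\mathbf 1\{J(Y)\notin\mathcal J\}|^{2s}\le C\eta$.*

We will obtain partitions by random rounding. If the line is cut into intervals of length $h$ with a uniform offset, two points at distance $t$ are separated with probability at most $t/h$. For $h\le1$, define the *$h$-class* of a nonzero number $t$ to be its sign together with the interval containing $\log|t|$. Two numbers with ratio $R$ then have different classes with probability at most $2|R-1|/h$.

#### 3.4.2 Boolean Combinations

Let $f$ be any $\{0,1\}$-valued function of $\mathbf 1\{p_1\ge0\},\dots,\mathbf 1\{p_m\ge0\}$, where each $p_i\ne0$ has degree at most $d$. For small $\eta$, put $h=\eta/m$ and $\sigma=h^3/d$. Scale the polynomials so that $q_i=Tp_i$ has $\|q_i\|_2=1$, and let
$$G=\{\sigma^d\le|q_i|\le1/\sigma\ \text{ and }\ \kappa_{q_i}\le d/h\ \text{ for all }i\}.$$
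By (F2), Chebyshev's inequality and Lemma 3.1(i), $\gamma(G^c)\le C\eta$.

Give points outside $G$ the label $0$, and label $y\in G$ by the $h$-classes of $q_1(y),\dots,q_m(y)$. For label $j$, choose representatives $t_{j1},\dots,t_{jm}$ of these classes and set
$$\Delta_j=\sum_{i=1}^m(p_i/t_{ji}-1)^2.$$

Given $Y=y\in G$, Lemma 3.1(ii) bounds the $L^{4s}$ norm of $p_i(X)/q_i(y)-1$ by $Ch^2$. The conditional $L^{2s}$ norm of $\Delta_{J(y)}(X)$ is therefore at most $Cmh^2\le C\eta$. Averaged over the offset, the probability that some $p_i(X)$ and $q_i(y)$ have different classes is at most $Cmh=C\eta$. The same holds with $Y'$ in place of $Y$, so some offset gives $\Pr(J(Y)\ne J(Y'))\le C\eta$.

Thus (6) holds with $C\eta$ in place of $\eta$. There are at most $(Cd\log(2/\sigma)/h)^m$ labels, and $|t_{ji}|\ge\sigma^d/e$. So (7) holds with $\Lambda=C(m+d)\log(2/\sigma)$.

Let $\mathcal J$ consist of the labels whose sign pattern gives $f=0$. If $\Delta_j(x)<1$, every $p_i(x)$ has the sign of $t_{ji}$. Lemma 3.4(i) then shows that $V^2\ge f$ everywhere. By (6), $f(X)=\mathbf 1\{J(Y)\notin\mathcal J\}$ except with probability $C\eta$. Lemma 3.4(ii) now gives
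$$\|V^2-f\|_s\le\|V-f\|_{2s}\|V+f\|_{2s}\le C\eta^{1/(2s)}.$$
Taking $\eta=(c\varepsilon)^{2s}$ and repeating the argument for $1-f$ yields the extension below.

**Theorem 3.5.** *For $s\ge1$ and $0<\varepsilon\le1/2$, every Boolean function of $m$ PTFs of degree $d$ has an $(\varepsilon,s)$-sandwich of degree at most $(md/\varepsilon)^{C_s}$.*

## 4 Applications

We apply the construction to threshold tests, to arbitrary tests based on a polynomial statistic, and to testable learning.

### 4.1 Threshold Tests

Let $L,U$ be an $(\varepsilon,2)$-sandwich of a test $f$, of degree at most $k$, and let $\alpha=E_\gamma f$ be the level of the test. Both polynomials have Gaussian mean within $\varepsilon$ of $\alpha$. Both have standard deviation at most $\sqrt{\alpha(1-\alpha)}+\sqrt\varepsilon$. Since $E_PL\le E_Pf\le E_PU$, definition (2) gives the following result.

**Theorem 4.1.** *Let $P$ be any distribution on $\mathbb R^n$, let $f$ be a PTF of degree $d$ with level $\alpha$, and let $0<\varepsilon\le1/2$. If $k\ge Cd(d/\varepsilon)^{4.35}$, then*
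$$|E_Pf-\alpha|\le\chi_k(P)\Big(\sqrt{\alpha(1-\alpha)}+\sqrt\varepsilon\Big)+\varepsilon.$$
*The same inequality holds for Boolean functions of $m$ such PTFs if $k\ge(md/\varepsilon)^C$.*

Along a sequence of problems with $k\to\infty$ and $d=O(k^{1/6})$, we may let $\varepsilon\to0$. If $\chi_k(P)=O(1)$, every PTF test of degree $d$ with vanishing level then has vanishing power. If $\chi_k(P)\to0$, the power of every such test differs from its level by $o(1)$. This applies directly to the known low-degree bounds for tensor and sparse principal component analysis (Kunisky, Wein and Bandeira 2019; Ding, Kunisky, Wein and Bandeira 2024).

The spiked Wigner model illustrates the preservation of sharp thresholds. Under the null, we observe an $N\times N$ matrix $Z$ of independent standard Gaussians. Under $P$, we observe $\lambda(2N)^{-1/2}\theta\theta^{\top}+Z$. The entries of $\theta$ are drawn independently from a fixed bounded law with mean zero and variance one.

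Let $S=\langle\theta,\theta'\rangle$ for an independent copy $\theta'$. The Hermite generating function gives the standard formula
$$1+\chi_k(P)^2=\sum_{j=0}^k\frac1{j!}\,E\left(\frac{\lambda^2S^2}{2N}\right)^j.$$
For $\lambda<1$, choose $b>1$ with $b\lambda^2<1$. There is $t_0>0$ such that $Ee^{tS}\le e^{bNt^2/2}$ for $|t|\le t_0$. Use $|S|^{2j}\le(2j/(et))^{2j}e^{t|S|}$ with $t^2=2j/(bN)$. For $1\le j\le bt_0^2N/2$, this gives $ES^{2j}\le2(2jbN/e)^j$, so the $j$th term is at most $2(b\lambda^2)^j$.

The advantage is therefore bounded up to a degree linear in $N$. By Theorem 4.1, no PTF test of degree $O(N^{1/6})$ is consistent for any fixed $\lambda<1$. For sufficiently sparse priors, exhaustive search succeeds at some such $\lambda$ (Banks et al. 2018). For $\lambda>1$, the top eigenvalue of the symmetrized matrix separates from the bulk (Féral and Péché 2007), and thresholding the trace of an even power of order $\log N$ is consistent. The threshold for PTF tests is thus exactly $\lambda=1$.

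### 4.2 Arbitrary Tests Based on a Polynomial

Let $P^\nu$ be the law of $\sqrt{1-\nu^2}\,W+\nu Z$, where $W\sim P$ and $Z\sim\gamma$ are independent. We compare the laws of a nonconstant polynomial $p$ of degree at most $d$ under $P^\nu$ and $\gamma$ in total variation. Noise is necessary here, since a discrete distribution can match any finite number of Gaussian moments.

We need two further inequalities for a nonconstant polynomial $F$ of a standard Gaussian vector.

* **(F4)** $\|F-EF\|_8\le C\big\||\nabla F|\big\|_8$ (Pisier 1986).
* **(F5)** If $F=\sum_{m\ge1}F_m$ is centered and $F^\circ=\sum_mF_m/m$, then $d_{\rm TV}(F,N(0,1))\le2E|1-\langle\nabla F,\nabla F^\circ\rangle|$. This is the Malliavin–Stein bound (Nourdin and Peccati 2009).

Fix a small $\eta$. Noise can be added in two stages, and by (2) it does not increase $\chi_k$. Absorbing the first stage into $P$, we may replace $\nu$ by $\min(\nu,\eta^3/d)$.

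Expansion (1) at noise level $\nu$ reads
$$p(\sqrt{1-\nu^2}\,x+\nu Z)=\mu(x)+\langle b(x),Z\rangle+S_x(Z). \tag{8}$$
Here $b=\tau_\nu\nabla\mu$ with $\tau_\nu=\nu/\sqrt{1-\nu^2}$, and $S_x$ collects the terms of order at least two. Define the nonnegative polynomials
$$v=|b|^2,\qquad w=E_Z|\nabla_ZS_x|^2=\sum_{j\ge1}\tau_\nu^{2j}|\nabla^jb|^2/j!,$$
both of degree at most $2d$.

After an affine change of $p$, assume $E_\gamma\mu=0$ and $\operatorname{Var}_\gamma\mu=1$. Then
$$\nu^2\le E_\gamma v\le E_\gamma(v+w)=\nu^2E_\gamma|\nabla p|^2\le1.$$
Lemma 3.1(i) gives $\kappa_b\le d/\eta$, and hence $w\le8\eta^4v$, outside a set of Gaussian measure $C\eta$.

We now build a stable partition at the finer noise level $\sigma=\eta^3\nu$. Write $\bar\mu=T\mu$, $\bar v=Tv$ and $\bar w=Tw$. Let $G$ be the set on which
$$|\bar\mu|\le\frac1\eta,\qquad\nu^2\sigma^{2d}\le\bar v\le\frac1\eta,\qquad\kappa_{\bar v},\kappa_{\bar w}\le\frac d\eta,\qquad\bar w\le32\eta^4\bar v.$$
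If $w\equiv0$, the conditions involving it are omitted.

The first three conditions fail with probability at most $C\eta$, by Markov's inequality, (F2) and Lemma 3.1(i). When the third holds at $Y$, the ratios $v(X)/\bar v(Y)$ and $w(X)/\bar w(Y)$ are within $C\eta^5$ of one in conditional $L^8$. The fourth holds whenever these ratios lie in $[1/2,2]$ and $w(X)\le8\eta^4v(X)$. Thus $\gamma(G^c)\le C\eta$. For $y\in G$, (F4) also gives
$$E\big[|\mu(X)-\bar\mu(y)|^8\mid Y=y\big]^{1/8}\le C(\sigma/\nu)\sqrt{\bar v(y)}=C\eta^3\sqrt{\bar v(y)}.$$

Give points outside $G$ the label $0$. Label $y\in G$ by two items. The first is the $\eta^2$-class of $\bar v(y)$, with a fixed representative $v_j$. The second is the interval containing $\bar\mu(y)$ in a randomly offset grid of spacing $\eta^2\sqrt{v_j}$, with midpoint $\mu_j$. Set
$$\Delta_j=\eta^{-2}\left[\frac{(\mu-\mu_j)^2}{v_j}+\Big(\frac v{v_j}-1\Big)^2+\frac w{v_j}\right].$$

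For $y\in G$, the estimates above bound the conditional $L^4$ norm of $\Delta_{J(y)}(X)$ by $C\eta^2$. Averaged over the offsets, the label computed in the same way from $(v(X),\mu(X))$ differs from $J(y)$ with probability at most $C\eta$. For some choice of offsets, (6) therefore holds with $s=2$ and $C\eta$ in place of $\eta$. The ranges defining $G$, together with (F1), give (7) with $\Lambda=Cd\log(2/\sigma)$.

Suppose that $\Delta_j(x)<1$. Apply (F5) to $F=(\langle b,Z\rangle+S_x)/\sqrt v$. Both $\nabla F$ and $\nabla F^\circ$ are within $\sqrt{w/v}\le2\eta$ of the unit vector $b/|b|$ in $L^2$. The law of (8) is thus within $C\eta$ of $N(\mu(x),v(x))$ in total variation. It is consequently within $C_2\eta$ of $N(\mu_j,v_j)$, for an absolute constant $C_2$.

Fix a Borel set $B\subset\mathbb R$. Let $\varphi(x)$ be the probability that (8) lies in $B$, and let $\varphi_j$ be the probability of $B$ under $N(\mu_j,v_j)$. For $t\in[0,1]$, apply Lemma 3.4 with $\mathcal J=\{j:\varphi_j<t-C_2\eta\}$. Then $V^2\ge\mathbf 1\{\varphi\ge t\}$ everywhere. For $k\ge2\deg V$,
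$$\begin{aligned}P(\varphi\ge t)&\le E_\gamma V^2+\chi_k(P)\|V\|_4^2\\&\le\Pr(J(Y)\notin\mathcal J)+C\eta^{1/4}+2\chi_k(P)\\&\le\gamma(\varphi\ge t-2C_2\eta)+C\eta^{1/4}+2\chi_k(P).\end{aligned}$$
The last step uses that $J(Y)\ne0$ and $\Delta_{J(Y)}(X)<1$ except with probability $C\eta$.

Integrating over $t$ gives
$$P^\nu(p\in B)\le\gamma(p\in B)+C\eta^{1/4}+2\chi_k(P).$$
Since $B$ is arbitrary, the choice $\eta=(c\varepsilon)^4$ proves our second testing result.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\nu\in(0,1/2]$ and $k\ge(d/(\varepsilon\nu))^C$. For every distribution $P$ and every polynomial $p$ of degree at most $d$,*
$$d_{\rm TV}\big(p(P^\nu),\,p(\gamma)\big)\le\varepsilon+2\chi_k(P).$$

### 4.3 Testable Learning

A testable learner (Rubinfeld and Vasilyan 2023) receives samples from an arbitrary distribution on $\mathbb R^n\times\{0,1\}$ and either rejects or returns a classifier. It must accept with probability at least $0.9$ when the input marginal is $\gamma$. For every distribution, the probability that it returns a classifier with error above $\mathrm{opt}+\varepsilon$ must be at most $0.1$. Here $\mathrm{opt}$ is the least error among PTFs of degree $d$. We follow the moment-matching scheme of Gollakota, Klivans and Kothari (2023).

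Let $k$ be the degree bound in Theorem 3.3 for $s=1$, and draw $N=(n+1)^{Ck}$ samples with empirical input distribution $\hat P$. Accept if $\chi_k(\hat P)\le3^{-k}$. Under a Gaussian marginal, (2) gives $E\chi_k(\hat P)^2\le(n+1)^k/N$, so the learner accepts with the required probability.

On acceptance, every PTF $f$ of degree $d$ and its sandwich satisfy
$$E_{\hat P}|U-f|\le E_{\hat P}(U-L)\le\varepsilon+3^{-k}\|U-L\|_2\le2\varepsilon,$$
by (2) and (F1). Least absolute deviation regression over polynomials of degree at most $k$ is a linear program. Its empirical loss exceeds the least empirical error of a PTF of degree $d$ by at most $2\varepsilon$.

Thresholding the fitted polynomial at a uniform point of $[0,1]$ has expected empirical error at most this loss, so the best threshold does as well (Kalai et al. 2008). PTFs of degree $k$ have VC dimension at most $(n+1)^k$. With probability at least $0.9$, all their empirical errors are therefore within $\varepsilon$ of their true errors. The output then has error at most $\mathrm{opt}+4\varepsilon$, and rescaling $\varepsilon$ gives the final result.

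**Theorem 4.3.** *PTFs of degree $d$ can be testably learned with respect to $\gamma$, to excess error $\varepsilon$, with time and sample complexity $(n+1)^{O(d^4\varepsilon^{-3}\log(d/\varepsilon))}$.*

## 5 Discussion

Under the Gaussian measure, a polynomial number of moments determines the acceptance probability of every polynomial threshold test. Low-degree lower bounds with a Gaussian null are therefore unconditional lower bounds against these tests, whatever the size of their coefficients or the form of the alternative.

We have not determined the optimal exponents. The required moment order lies between $d^2/\varepsilon^2$ and $d^4\varepsilon^{-3}\log(d/\varepsilon)$, up to constants. One extra factor of $d$ comes from the range of $|p|$, and a factor of $d/\varepsilon$ comes from approximating in $L^4$ instead of $L^2$. The loss in degree matters most when a low-degree bound is available only at logarithmic degree. Also, Theorem 4.2 treats one polynomial, and we do not prove the joint total variation statement for a list of polynomials proposed by Hsieh et al. (2026).

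The argument does not cover the Boolean cube. Inequality (F2) fails there, and the range of typical values of a polynomial is not bounded in terms of its degree. Whether $\mathrm{poly}(d/\varepsilon)$-wise independence suffices on the cube is left open.
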